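# A short proof of subdifferential estimates for optimal value functions under metric qualification conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the main results of Huong, An and Xu on optimal value functions under metric qualification conditions. These are upper estimates for the Fréchet and Mordukhovich subdifferentials, for closed data in Asplund spaces, and exact formulas, for convex data in normed spaces. The Mordukhovich estimates also require a stability property of the solution map. The nonconvex results come from one lemma, proved by one use of Ekeland's principle and one use of Fabian's fuzzy rule for a convex function on a closed set. The convex results need only the Hahn–Banach theorem. One of the original assertions, the estimate for the Mordukhovich singular subdifferential, is false as stated. We give a counterexample and prove that estimate when the optimal value function is lower semicontinuous at the reference point.

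**Keywords** Optimal value functions · Metric qualification conditions · Distance functions · Normal cones · Subdifferentials

**Mathematics Subject Classification (2020)** 49J52 · 49J53 · 90C25 · 90C31

## 1 Introduction

The *optimal value function* of a parametric optimization problem is seldom differentiable. A basic task of sensitivity analysis is to bound its subdifferentials by subdifferentials of the objective function and coderivatives of the constraint map. In Asplund spaces, Mordukhovich and Shao [15] and Mordukhovich, Nam and Yen [14] did this under *normal qualification conditions*.

*Metric qualification conditions*, which are stated through distance functions, come from the work of Ioffe, Penot and Jourani [8, 10, 11]. Ngai and Théra [16] used them to obtain the intersection rule for Mordukhovich normal cones. On this basis, Huong, An and Xu [7, Theorems 4.1, 4.3 and 4.5] estimated the Fréchet and Mordukhovich subdifferentials of the optimal value function and computed its Moreau–Rockafellar subdifferential. The last result extends one of An and Jourani [1]. Later developments can be found in [6, 12].

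The nonconvex proof in [7] quotes four results of the limiting calculus:

- the representation of the Mordukhovich normal cone by the distance function;
- the fact that limiting subgradients of a distance function can be reached from inside the set;
- the limiting sum rule for Lipschitz functions;
- the theorem on unconstrained optimal value functions [13, Theorem 1.108].

The convex proof quotes the Moreau–Rockafellar theorem and [2, Theorem 4.2]. The shortest other proofs of the intersection rule known to us treat only the metric inequality, condition $(Q_1)$ below, and have two layers. They first apply a sum rule to the distance functions. They then convert each resulting subgradient into a normal by a separate theorem; see [19, Theorem 3.1], which follows [16], and the finite-dimensional sketch in [9].

We show that the first layer can be removed. The variational argument that converts a subgradient of *one* distance function into a normal works, with one more term, for a *sum of two* distance functions (Lemma 3.2). This settles both qualification conditions of [7] at once. None of the results listed above is used, and the rest of the nonconvex proof consists of short verifications from the definitions. Remark 3.1 records the origin of the ingredients.

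We prove all assertions of [7, Theorems 4.1, 4.3 and 4.5] under their original hypotheses, with one necessary exception. The two estimates for the Mordukhovich singular subdifferential in [7, Theorem 4.3] can fail, even on the real line (Example 4.1). We prove them when the optimal value function is lower semicontinuous at the reference point. If its singular subdifferential is instead defined by limits of scaled subgradients, no extra assumption is needed.

Section 2 contains the definitions and the classical tools. Section 3 proves the intersection rules. Section 4 applies them to the three subdifferentials of the optimal value function.

## 2 Preliminaries

All spaces are real normed spaces, and products carry the sum norm. We write $\mathbb B(z,r)$ for an open ball, $d_\Omega$ for the distance function to a set $\Omega$, and $\overline{\mathbb R}:=[-\infty,+\infty]$. The notation $z_n\xrightarrow{f}z$ means that $z_n\to z$ and $f(z_n)\to f(z)$. The definitions below agree with those of [7].

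**Definition 2.1** Let $z\in\Omega\subset Z$. The *Fréchet normal cone* $N_F(z;\Omega)$ consists of the $z^*\in Z^*$ such that, for every $\varepsilon>0$,
$$\langle z^*,v-z\rangle\le\varepsilon\|v-z\|\quad\text{for all } v\in\Omega\text{ near }z.$$
It is empty at points outside $\Omega$. The *Mordukhovich normal cone* $N_M(z;\Omega)$ consists of the weak\* limits of sequences $z_n^*\in N_F(z_n;\Omega)$ with $z_n\to z$. For convex $\Omega$, we put $N(z;\Omega):=\{z^*\mid\langle z^*,v-z\rangle\le0\ \ \forall v\in\Omega\}$.

**Definition 2.2** Let $f:Z\to\overline{\mathbb R}$ be finite at $z$. The *Fréchet subdifferential* $\partial_Ff(z)$ consists of the $z^*\in Z^*$ such that, for every $\varepsilon>0$,
$$f(z+h)\ge f(z)+\langle z^*,h\rangle-\varepsilon\|h\|\quad\text{for all } h\text{ near }0.$$
The *Mordukhovich subdifferential* $\partial_Mf(z)$ consists of the weak\* limits of sequences $z_n^*\in\partial_Ff(z_n)$ with $z_n\xrightarrow{f}z$. For convex $f$, the *Moreau–Rockafellar subdifferential* $\partial_{MR}f(z)$ is defined by the same inequality with $\varepsilon=0$ and all $h\in Z$. Equivalently, $z^*\in\partial_{MR}f(z)$ when $(z^*,-1)\in N((z,f(z));\operatorname{epi}f)$.

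The *singular subdifferentials* $\partial_F^\infty f(z)$, $\partial_M^\infty f(z)$ and $\partial^\infty f(z)$ consist of the $z^*$ such that $(z^*,0)$ is normal to $\operatorname{epi}f$ at $(z,f(z))$ in the sense of $N_F$, $N_M$ and $N$, respectively.

**Definition 2.3** The *Mordukhovich coderivative* of $F:X\rightrightarrows Y$ at a point $(x,y)$ of its graph $\operatorname{Gr}F$ is given by
$$D_M^*F(x,y)(y^*):=\{x^*\mid(x^*,-y^*)\in N_M((x,y);\operatorname{Gr}F)\}.$$
When $\operatorname{Gr}F$ is convex, $D^*F(x,y)$ is defined in the same way with $N$.

The nonconvex proofs rely on the next three classical facts.

**Proposition 2.1** (See [4]) *Let $g$ be a continuous real function on a closed subset $S$ of a Banach space. Let $\varepsilon,\rho>0$, and let $\bar s\in S$ satisfy $g(\bar s)\le\inf_Sg+\varepsilon\rho$. Then some $s_0\in S$ with $\|s_0-\bar s\|\le\rho$ minimizes $g+\varepsilon\|\cdot-s_0\|$ on $S$.*

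**Proposition 2.2** (See [5, Theorem 3] or [13, Theorem 2.33]) *Let $S$ be a closed subset of an Asplund space $W$. Let $G:W\to\mathbb R$ be convex and Lipschitz, and let $s_0$ be a local minimizer of $G$ on $S$. Then for every $\varepsilon>0$ there are $s\in S$, $t\in W$, $s^*\in N_F(s;S)$ and $t^*\in\partial_{MR}G(t)$ with $\|s-s_0\|\le\varepsilon$ and $\|s^*+t^*\|\le\varepsilon$.*

**Proposition 2.3** (See [13, Section 2.2]) *Finite products of Asplund spaces are Asplund. Every bounded sequence in the dual of an Asplund space has a weak\* convergent subsequence.*

Proposition 2.2 is the special case of Fabian's fuzzy sum rule for a convex function and an indicator function. It involves no intersection, distance function or qualification condition. Some input specific to Asplund spaces is unavoidable, since the intersection rule under $(Q_1)$ characterizes them [16, Theorem 3.8].

We also need two standard facts about epigraphs.

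**Lemma 2.1** *Let $f:Z\to\overline{\mathbb R}$ be finite at $z$.*

(i) *If $z^*\in\partial_Ff(z)$, then $(z^*,-1)\in N_F((z,f(z));\operatorname{epi}f)$.*

(ii) *If $(z^*,-1)\in N_M((z,f(z));\operatorname{epi}f)$, then $z^*\in\partial_Mf(z)$.*

*Proof* Assertion (i) is immediate from the definitions. In (ii), rescaling the approximating normals gives $(z_n^*,-1)\in N_F((z_n,\alpha_n);\operatorname{epi}f)$ with $(z_n,\alpha_n)\to(z,f(z))$ and $z_n^*\xrightarrow{w^*}z^*$. Here $\alpha_n=f(z_n)$, since otherwise the points $(z_n,\alpha_n-t)$ with $t\downarrow0$ would violate normality.

Suppose that $z_n^*\notin\partial_Ff(z_n)$. Then for some $\varepsilon>0$ there are arbitrarily small $h\ne0$ with
$$(z_n,\alpha_n)+(h,\langle z_n^*,h\rangle-\varepsilon\|h\|)\in\operatorname{epi}f.$$
The increment has norm $O(\|h\|)$, and $(z_n^*,-1)$ takes the value $\varepsilon\|h\|$ on it. This again violates normality. Hence $z_n^*\in\partial_Ff(z_n)$ for all $n$, and (ii) follows. $\square$

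## 3 Metric qualification conditions and decompositions of normals

**Definition 3.1** (See [7, Definition 3.1]) Sets $C,D\subset Z$ satisfy $(Q_1)$ at $\bar z\in C\cap D$ if, for some $a,r>0$,
$$d_{C\cap D}\le a(d_C+d_D)\quad\text{on }\mathbb B(\bar z,r).\tag{$Q_1$}$$
They satisfy $(Q_2)$ at $\bar z$ if, for some $a>0$,
$$\partial_Md_{C\cap D}(\bar z)\subset a\,\partial_Md_C(\bar z)+a\,\partial_Md_D(\bar z).\tag{$Q_2$}$$

The passage from normals to subgradients of the distance function is elementary and well known; see [17, Lemma 4.21].

**Lemma 3.1** *If $z^*\in N_F(z;\Omega)$ and $\|z^*\|\le1$, then $z^*\in\partial_Fd_\Omega(z)$.*

*Proof* Fix $\varepsilon>0$. In computing $d_\Omega(v)$ we may restrict to points $e\in\Omega$ with $\|v-e\|\le\|v-z\|$. These satisfy $\|e-z\|\le2\|v-z\|$. So, for $v$ near $z$ and all such $e$,
$$\langle z^*,v-z\rangle\le\|v-e\|+\langle z^*,e-z\rangle\le\|v-e\|+2\varepsilon\|v-z\|.$$
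Take the infimum over $e$. $\square$

The passage back to normals is the only variational argument in the paper.

**Lemma 3.2** *Let $C,D$ be closed subsets of an Asplund space $Z$, and let $\bar z\in C\cap D$. Then*
$$\partial_M(d_C+d_D)(\bar z)\subset N_M(\bar z;C)+N_M(\bar z;D).$$
*In particular, the choice $D=Z$ gives $\partial_Md_C(\bar z)\subset N_M(\bar z;C)$.*

*Proof* Put $p:=d_C+d_D$. Let $z\in Z$, $z^*\in\partial_Fp(z)$ and $\varepsilon\in(0,1)$. Choose $\rho\in(0,\varepsilon)$, and then $u_0\in C$ and $v_0\in D$, such that
$$p(z+h)\ge p(z)+\langle z^*,h\rangle-\varepsilon\|h\|\quad\text{for }\|h\|\le2\rho,$$
$$\|z-u_0\|+\|z-v_0\|\le p(z)+\varepsilon\rho.$$
The closed set $S:=(C-u_0)\times(D-v_0)$ contains $(0,0)$. For $(h,k)\in S$, comparing $z+h$ with $u_0+h\in C$ and $v_0+k\in D$ gives
$$p(z+h)\le\|z-u_0\|+\|z-v_0+h-k\|\le p(z)+\varepsilon\rho+\|h-k\|.\tag{3.1}$$
Hence the sublinear function
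$$g(h,k):=\|h-k\|-\langle z^*,h\rangle+\varepsilon\|h\|$$
is at least $g(0,0)-\varepsilon\rho$ on $\{s\in S\mid\|s\|\le2\rho\}$.

Proposition 2.1, applied on this set, gives $s_0\in S$ with $\|s_0\|\le\rho$ that is a local minimizer of $G:=g+\varepsilon\|\cdot-s_0\|$ on $S$. Take $s,t,t^*$ and $s^*=(u^*,v^*)$ from Proposition 2.2, and put $(u,v):=(u_0,v_0)+s$. Since $S$ is a product and $\|s\|\le2\varepsilon$,
$$u^*\in N_F(u;C),\qquad v^*\in N_F(v;D),\qquad\|u-z\|+\|v-z\|\le p(z)+3\varepsilon.\tag{3.2}$$
For every $w=(h,k)\in Z\times Z$ we have $\langle t^*,w\rangle\le G(t+w)-G(t)\le g(w)+\varepsilon\|w\|$. As $\|s^*+t^*\|\le\varepsilon$, it follows that
$$\langle z^*-u^*,h\rangle-\langle v^*,k\rangle\le\|h-k\|+3\varepsilon(\|h\|+\|k\|).$$
The choices $h=0$ and $h=k$ yield
$$\|v^*\|\le1+3\varepsilon,\qquad\|z^*-u^*-v^*\|\le6\varepsilon.\tag{3.3}$$

Now let $z_n\to\bar z$ and $z_n^*\in\partial_Fp(z_n)$ with $z_n^*\xrightarrow{w^*}\bar z^*$. Apply the above to each $(z_n,z_n^*)$, with $\varepsilon_n\downarrow0$. Since $p(z_n)\to0$, (3.2) gives $u_n,v_n\to\bar z$. By (3.3) and Proposition 2.3, along a subsequence $v_n^*\xrightarrow{w^*}\bar v^*$ and $u_n^*\xrightarrow{w^*}\bar z^*-\bar v^*$. Thus $\bar v^*\in N_M(\bar z;D)$ and $\bar z^*-\bar v^*\in N_M(\bar z;C)$. $\square$

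**Theorem 3.1** (Cf. [16, Theorem 3.8] and [7, Theorems 3.1 and 3.2]) *Let $C,D$ be closed subsets of an Asplund space that satisfy $(Q_1)$ or $(Q_2)$ at $\bar z$. Then*
$$N_M(\bar z;C\cap D)\subset N_M(\bar z;C)+N_M(\bar z;D).$$

*Proof* Let $z_n\to\bar z$ and $z_n^*\in N_F(z_n;C\cap D)$ with $z_n^*\xrightarrow{w^*}z^*$. The sequence $(z_n^*)$ is bounded by the Banach–Steinhaus theorem. Both sides of the inclusion are cones, so we may assume that $\|z_n^*\|\le1$. Then $z_n^*\in\partial_Fd_{C\cap D}(z_n)$ by Lemma 3.1.

Under $(Q_2)$, we get $z^*/a\in\partial_Md_C(\bar z)+\partial_Md_D(\bar z)$. Under $(Q_1)$, for large $n$ the function $a(d_C+d_D)$ majorizes $d_{C\cap D}$ near $z_n$, and both vanish at $z_n$. So $z_n^*/a\in\partial_F(d_C+d_D)(z_n)$, and hence $z^*/a\in\partial_M(d_C+d_D)(\bar z)$. In either case Lemma 3.2 finishes the proof. $\square$

*Remark 3.1* Translating an almost nearest point and applying Ekeland's principle is the classical treatment of a single distance function; compare [18], [16, Lemma 3.6] and [13, Theorem 1.97]. Minimizing a convex coupling term over a product of sets is also a known device. Mao and Ye [12, proof of Theorem 2.6], for instance, use it for preimages at a feasible point. The statement of Lemma 3.2 itself follows from the limiting calculus. What we add is its direct proof through (3.1), which joins the two devices at an arbitrary point $z$. Points outside the sets matter because they enter the subdifferentials in $(Q_2)$.

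For convex sets the same coupling term gives an exact decomposition, by the usual perturbation argument of convex duality.

**Theorem 3.2** (Cf. [7, Theorem 3.5]) *Let $C,D$ be convex subsets of a normed space that satisfy $(Q_1)$ at $\bar z$. Then*
$$N(\bar z;C\cap D)=N(\bar z;C)+N(\bar z;D).$$

*Proof* The inclusion $\supset$ is clear. Let $z^*\in N(\bar z;C\cap D)$ and $L:=a\|z^*\|$. Take $u\in C\cap\mathbb B(\bar z,r)$ and $v\in D$. Since $\langle z^*,u-\bar z\rangle\le\langle z^*,u-e\rangle$ for all $e\in C\cap D$,
$$\langle z^*,u-\bar z\rangle\le\|z^*\|\,d_{C\cap D}(u)\le L\|u-v\|.$$
The inequality between the outer terms extends to all $(u,v)\in C\times D$, by contracting $(u,v)$ towards $(\bar z,\bar z)$. Therefore the convex function
$$\theta(h):=\inf\{L\|u-v+h\|-\langle z^*,u-\bar z\rangle\mid u\in C,\ v\in D\}$$
satisfies $|\theta(h)|\le L\|h\|$ for all $h$. By the Hahn–Banach theorem it has a subgradient $v^*$ at $0$. For $u\in C$ and $v\in D$ we obtain
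$$\langle v^*,v-u\rangle\le\theta(v-u)\le-\langle z^*,u-\bar z\rangle.$$
Taking $u=\bar z$ gives $v^*\in N(\bar z;D)$. Taking $v=\bar z$ gives $z^*-v^*\in N(\bar z;C)$. $\square$

## 4 Subdifferentials of the optimal value function

Given a constraint map $F:X\rightrightarrows Y$ and an objective function $\varphi:X\times Y\to\overline{\mathbb R}$, define the *optimal value function* and the *solution map* by
$$\mu(x):=\inf\{\varphi(x,y)\mid y\in F(x)\},\qquad M(x):=\{y\in F(x)\mid\varphi(x,y)=\mu(x)\}.$$
Throughout this section, $\mu(\bar x)$ is finite and $M(\bar x)\ne\emptyset$. In $X\times Y\times\mathbb R$, put
$$C:=\operatorname{epi}\varphi,\qquad D:=\operatorname{Gr}F\times\mathbb R,\qquad E:=C\cap D.$$
For $i=1,2$, we say that $(A_i)$ *holds at* $\bar y\in M(\bar x)$ if $C$ and $D$ satisfy $(Q_i)$ at $\bar z:=(\bar x,\bar y,\mu(\bar x))$.

Let $\pi(x,y,\alpha):=(x,\alpha)$. The definition of $\mu$ gives
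$$\pi(E)\subset\operatorname{epi}\mu\subset\operatorname{cl}\pi(E).\tag{4.1}$$

The nonconvex results use the standing hypotheses of [7]:

**(H)** $X$ and $Y$ are Asplund spaces, $\operatorname{Gr}F$ is closed, and $\varphi$ is lower semicontinuous.

Under (H) the sets $C$, $D$ and $E$ are closed. The upper bounds are the sets
$$\Lambda(\bar y):=\bigcup_{(x^*,y^*)\in\partial_M\varphi(\bar x,\bar y)}\big[x^*+D_M^*F(\bar x,\bar y)(y^*)\big],$$
$$\Lambda^\infty(\bar y):=\bigcup_{(x^*,y^*)\in\partial_M^\infty\varphi(\bar x,\bar y)}\big[x^*+D_M^*F(\bar x,\bar y)(y^*)\big].$$
All the nonconvex estimates are instances of the following statement.

**Proposition 4.1** *Assume* (H)*, and let $(A_1)$ or $(A_2)$ hold at $\bar y\in M(\bar x)$. Suppose that*
$$(u_n^*,-\lambda_n)\in N_F((x_n,\alpha_n);\operatorname{epi}\mu),\quad(x_n,\alpha_n)\to(\bar x,\mu(\bar x)),\quad u_n^*\xrightarrow{w^*}u^*,\quad\lambda_n\to\lambda,\tag{4.2}$$
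*and that there are $y_n\in M(x_n)$ with $y_n\to\bar y$. Then $u^*\in\Lambda(\bar y)$ if $\lambda=1$, and $u^*\in\Lambda^\infty(\bar y)$ if $\lambda=0$.*

*Proof* The points $z_n:=(x_n,y_n,\alpha_n)$ lie in $E$ and tend to $\bar z$. The map $\pi$ is nonexpansive and sends $E$ into $\operatorname{epi}\mu$, so $(u_n^*,0,-\lambda_n)\in N_F(z_n;E)$. Hence $(u^*,0,-\lambda)\in N_M(\bar z;E)$.

Every Fréchet normal to $D$ is a Fréchet normal to $\operatorname{Gr}F$ with a zero appended, and this form passes to limits. Theorem 3.1 therefore gives
$$(u^*,0,-\lambda)=(x^*,y^*,-\lambda)+(u^*-x^*,-y^*,0),\tag{4.3}$$
where $(x^*,y^*,-\lambda)\in N_M(\bar z;\operatorname{epi}\varphi)$ and $u^*-x^*\in D_M^*F(\bar x,\bar y)(y^*)$. If $\lambda=1$, then $(x^*,y^*)\in\partial_M\varphi(\bar x,\bar y)$ by Lemma 2.1(ii). If $\lambda=0$, then $(x^*,y^*)\in\partial_M^\infty\varphi(\bar x,\bar y)$ by definition. $\square$

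### 4.1 Estimates for the Fréchet subdifferential

**Theorem 4.1** ([7, Theorem 4.1]) *Assume* (H)*, and let $(A_1)$ or $(A_2)$ hold at $\bar y\in M(\bar x)$. Then*
$$\partial_F\mu(\bar x)\subset\Lambda(\bar y),\qquad\partial_F^\infty\mu(\bar x)\subset\Lambda^\infty(\bar y).$$

*Proof* Apply Proposition 4.1 to constant sequences, using Lemma 2.1(i) for the first inclusion. $\square$

### 4.2 Estimates for the Mordukhovich subdifferential

**Definition 4.1** (See [14] and [7, Definition 4.1]) The map $M$ is *$\mu$-inner semicontinuous* at $(\bar x,\bar y)\in\operatorname{Gr}M$ if every sequence $x_n\xrightarrow{\mu}\bar x$ admits $y_n\in M(x_n)$ with $y_n\to\bar y$. It is *$\mu$-inner semicompact* at $\bar x$ if every such sequence admits $y_n\in M(x_n)$ with a convergent subsequence.

Besides $\partial_M^\infty\mu(\bar x)$, we consider the other customary singular subdifferential, denoted here by $\tilde\partial^\infty\mu(\bar x)$. It consists of the weak\* limits of sequences $u_n^*\in\lambda_n\partial_F\mu(x_n)$ with $\lambda_n\downarrow0$ and $x_n\xrightarrow{\mu}\bar x$.

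**Theorem 4.2** (Cf. [7, Theorem 4.3]) *Assume* (H) *and one of the following conditions.*

(i) *$M$ is $\mu$-inner semicontinuous at $(\bar x,\bar y)\in\operatorname{Gr}M$, and $(A_1)$ or $(A_2)$ holds at $\bar y$. In this case put $K:=\{\bar y\}$.*

(ii) *$M$ is $\mu$-inner semicompact at $\bar x$, and $(A_1)$ or $(A_2)$ holds at each point of $M(\bar x)$. In this case put $K:=M(\bar x)$.*

*Then*
$$\partial_M\mu(\bar x)\subset\bigcup_{y\in K}\Lambda(y),\qquad\tilde\partial^\infty\mu(\bar x)\subset\bigcup_{y\in K}\Lambda^\infty(y).\tag{4.4}$$
*If, in addition, $\mu$ is lower semicontinuous at $\bar x$, then*
$$\partial_M^\infty\mu(\bar x)\subset\bigcup_{y\in K}\Lambda^\infty(y).\tag{4.5}$$

*Proof* Each $u^*$ in one of the three left-hand sides comes with sequences (4.2) such that $x_n\xrightarrow{\mu}\bar x$. Here $\lambda=1$ for the first set and $\lambda=0$ for the other two. For (4.4), this follows from Lemma 2.1(i) with $\alpha_n:=\mu(x_n)$. For (4.5), the definition supplies (4.2). Then $\mu(x_n)\le\alpha_n\to\mu(\bar x)$, and lower semicontinuity gives $\mu(x_n)\to\mu(\bar x)$.

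By Definition 4.1, along a subsequence there are $y_n\in M(x_n)$ converging to some $y$, with $y=\bar y$ in case (i). The points $(x_n,y_n,\alpha_n)$ lie in the closed set $E$. So $(\bar x,y,\mu(\bar x))\in E$, which means that $y\in M(\bar x)$. Thus $y\in K$, and Proposition 4.1 applies. $\square$

In [7, (4.22) and (4.24)], the inclusion (4.5) is asserted without the lower semicontinuity of $\mu$. That assumption cannot be omitted.

*Example 4.1* Let $X=Y=\mathbb R$, $\bar x=\bar y=0$, and
$$\varphi(x,y):=-y,\qquad\operatorname{Gr}F:=(\mathbb R\times\{0\})\cup\{(1/n,n)\mid n=1,2,\dots\}.$$
Then (H) holds. We have $\mu(1/n)=-n$ and $M(1/n)=\{n\}$, while $\mu(x)=0$ and $M(x)=\{0\}$ at all other points. A sequence $x_k\xrightarrow{\mu}0$ eventually avoids the points $1/n$. Hence $M$ is $\mu$-inner semicontinuous at $(0,0)$.

For $z=(x,y,\alpha)$ with $\|z\|<1/2$,
$$d_C(z)=\max\{0,-y-\alpha\},\qquad d_D(z)=|y|,\qquad d_E(z)=|y|+\max\{0,-\alpha\}.$$
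So $d_E\le d_C+2d_D$ near $0$, and $(A_1)$ holds. The elements of $\partial_Md_E(0)$ are
$$(0,s,-t)=(0,-t,-t)+(0,s+t,0),\qquad|s|\le1,\quad0\le t\le1,$$
so $(A_2)$ also holds, with $a=2$. Thus both (i) and (ii) are satisfied, with $K=\{0\}$.

Since $\varphi$ is linear and $\operatorname{Gr}F$ coincides with $\mathbb R\times\{0\}$ near the origin, $\Lambda^\infty(0)=\{0\}$. Near $(1/n,-1/(2n))$, however, $\operatorname{epi}\mu$ is a vertical segment, so every $(u^*,0)$ is a Fréchet normal there. Therefore $\partial_M^\infty\mu(0)=\mathbb R$, and (4.5) fails.

*Remark 4.1* The failure enters [7] through Proposition 4.3 of that paper. Definition 4.1 gives no control over points $(x_n,\alpha_n)$ of $\operatorname{epi}\mu$ for which $\mu(x_n)$ stays well below $\mu(\bar x)$. If the property in Definition 4.1 is required for all sequences $x_n\to\bar x$, then under (H) the lower semicontinuity of $\mu$ at $\bar x$ is automatic. Indeed, if $y_n\in M(x_n)$ and $y_n\to y$, then $y\in F(\bar x)$ and $\mu(\bar x)\le\varphi(\bar x,y)\le\liminf_n\mu(x_n)$.

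### 4.3 Formulas for the Moreau–Rockafellar subdifferential

No completeness or closedness is assumed in this subsection.

**Theorem 4.3** ([7, Theorem 4.5]) *Let $X$ and $Y$ be normed spaces, let $\varphi$ and $\operatorname{Gr}F$ be convex, and let $(A_1)$ hold at $\bar y\in M(\bar x)$. Then*
$$\partial_{MR}\mu(\bar x)=\bigcup_{(x^*,y^*)\in\partial_{MR}\varphi(\bar x,\bar y)}\big[x^*+D^*F(\bar x,\bar y)(y^*)\big],$$
$$\partial^\infty\mu(\bar x)=\bigcup_{(x^*,y^*)\in\partial^\infty\varphi(\bar x,\bar y)}\big[x^*+D^*F(\bar x,\bar y)(y^*)\big].$$

*Proof* Take $\lambda=1$ for the first formula and $\lambda=0$ for the second. A functional $u^*$ belongs to the left-hand side exactly when $(u^*,-\lambda)\in N((\bar x,\mu(\bar x));\operatorname{epi}\mu)$. By (4.1), this is equivalent to $(u^*,0,-\lambda)\in N(\bar z;E)$. By Theorem 3.2,
$$N(\bar z;E)=N(\bar z;\operatorname{epi}\varphi)+\big(N((\bar x,\bar y);\operatorname{Gr}F)\times\{0\}\big).$$
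Writing the two summands as in (4.3) shows that $(u^*,0,-\lambda)$ lies in this sum exactly when $u^*$ belongs to the right-hand side. $\square$
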